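# THE EXACT BIT COST OF PRECONDITIONED HERMITIAN AND SKEW-HERMITIAN SPLITTING METHODS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A splitting method for $(H+S)x=b$ passes information between a solver that knows the Hermitian part $H$ and a solver that knows the skew-Hermitian part $S$. We determine exactly how many bits must pass in the worst case over real systems, when a bound $\kappa$ on the condition number of $H$ and the accuracy are fixed and the order $n$ tends to infinity. Beyond an explicit initial accuracy, each binary digit of the solution costs $1+\sqrt\kappa$ bits per unknown. The upper bound comes from a randomized, quantized HSS iteration with unrestricted local work. The lower bound uses dense matrices and holds for every communication protocol. It remains true if both solvers receive, free of charge, arbitrary preconditioners that are described by $o(n^2)$ bits and do not depend on $b$. We also obtain the exact trade-off between bits and sweeps, and the corresponding law for a sum of two symmetric positive definite matrices.

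*Mathematics subject classification:* 65F08, 65F10, 68Q11, 94A34.

*Key words:* Hermitian and skew-Hermitian splitting, Preconditioning, Inexact iteration, Communication complexity.

## 1. Introduction

Let

$$Ax=b,\qquad A=H+S,\tag{1.1}$$

be a real linear system of order $n$, with $H$ symmetric positive definite and $S$ skew-symmetric. The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [3] alternates between a shifted solve with $H$ and a shifted solve with $S$. If $H$ has condition number at most $\kappa$, a suitable shift gives the contraction factor

$$r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Inexact and preconditioned versions were developed in [4, 5]. Yin and Dou [21] gave each half-step its own preconditioner in the generalized preconditioned HSS (GPHSS) iteration

$$\begin{cases}(\alpha P_1+H)x^{(k+\frac12)}=(\alpha P_1-S)x^{(k)}+b,\\ (\beta P_2+S)x^{(k+1)}=(\beta P_2-H)x^{(k+\frac12)}+b.\end{cases}\tag{1.2}$$

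Their experiments use $P_2=\operatorname{tridiag}(H)$, which hands a small part of $H$ to the solver for $S$. They leave open how the preconditioners should be chosen and how accurate each half-step has to be. Both questions concern how much the two solvers need to tell each other. We measure this quantity in bits.

Fix $\kappa>1$. Let $\mathcal C_n(\kappa)$ be the class of problems (1.1) in which the spectrum of $H$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$, $S$ is arbitrary, and $1/n\le\|b\|\le n$. The position of the interval and the bounds on $b$ only fix the scale. A vector $x$ is *$\varepsilon$-accurate* if

$$\|(I+S)(x-x^*)\|\le\varepsilon\,\|(I+S)x^*\|,\qquad x^*=A^{-1}b .\tag{1.3}$$

This is the norm in which HSS contracts [3, 21]. On our hard problems it is a multiple of the Euclidean norm.

By a *splitting method* we mean any protocol between processor 1, which holds $H$ and $b$, and processor 2, which holds $S$.

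- The processors share random numbers, and their local computations are unrestricted.
- They exchange bits. The bits sent so far determine who speaks next and when the exchange ends. Processor 2 then outputs $x$.
- The method has *at most $k$ sweeps* if the exchange consists of $2k-1$ alternating, possibly empty messages, starting with processor 1. The value $k=\infty$ imposes no restriction.
- The method has *$s$ bits of side information* if both processors first receive, at no cost, an $s$-bit string. This string may be any function of $H$, $S$ and the shared random numbers.

An implementation of (1.2) that passes finite-precision vectors is such a method, with $\alpha P_1$ and $\beta P_2$ as side information. This remains so with inner iterations, variable shifts or Krylov acceleration.

The optimal method turns out to be a coarsely quantized form of HSS. Put

$$C_1=(I-H)(I+H)^{-1},\qquad C_2=(I-S)(I+S)^{-1},\qquad c=2(I+H)^{-1}b .$$

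Then $\|C_1\|\le r$ and $\|C_2\|\le1$. The vectors $y^*=(I+S)x^*$ and $z^*=C_2y^*$ satisfy

$$y^*=C_1z^*+c,\qquad z^*=C_2y^* .\tag{1.4}$$

For $0<\mu<1$, quantize a vector $v$ as follows. Draw a fresh shared codebook of $\lceil(1-\mu)^{-n/2}\rceil$ independent uniform unit vectors, and let $w$ be the one that maximizes $\langle w,v\rangle$. Set $[v]_\mu=\sqrt\mu\,\lambda w$, where $\lambda$ is $\|v\|$ rounded down to a multiple of $n^{-2}$. Set $[v]_0=0$.

**Method 1.1. The quantized HSS iteration method.** *Start from $y_0=z_0=0$. For $t=1,\dots,m$, processor 1 sends the first bracket below and processor 2 sends the second. Both then compute*

$$\begin{cases}y_t=y_{t-1}+[\,C_1z_{t-1}+c-y_{t-1}\,]_{\mu_t},\\ z_t=z_{t-1}+[\,C_2y_{t-1}-z_{t-1}\,]_{\nu_t},\end{cases}\tag{1.5}$$

*where $\mu_t,\nu_t\in[0,1)$ are given. The output is $(I+S)^{-1}y_m$.*

Our main result is the following law. Fix $\kappa$ and $0<\varepsilon\le\varepsilon_0:=r\sqrt{2/(1+r)}$. As $n\to\infty$, the number of bits per unknown that is necessary and sufficient for $\varepsilon$-accuracy on $\mathcal C_n(\kappa)$, with probability at least $1/2$, tends to

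$$(1+\sqrt\kappa)\log_2\frac{\varepsilon_0}{\varepsilon}+\log_2\Big(1+\frac1r\Big).\tag{1.6}$$

Method 1.1 attains this limit without a preconditioner. No side information of $o(n^2)$ bits lowers it, whereas $O(n^2)$ bits do.

The closest earlier work is in distributed optimization. Tsitsiklis and Luo [19] proved a two-processor lower bound of order $n\log(1/\varepsilon)$ bits by counting possible solutions. Alistarh and Korhonen [1] extended it to many processors and named the dependence on $\kappa$ as an open question. Theorem 4.1 settles that dependence for quadratic problems on two processors in high dimension. Lin, Kostina and Hassibi [13] found sharp rates for quantized gradient methods when one worker knows the whole objective. In that setting the cost per digit need not grow with $\kappa$.

Lower bounds that do grow with $\kappa$ have been proved for restricted forms of access. Arjevani and Shamir [2] bound the number of rounds under a linear-span assumption, and asked for multi-round bounds without such an assumption. The papers [7, 17] bound the number of matrix-vector products. These results do not bound bits, since a protocol may use very many rounds with far fewer than $n$ bits in each.

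Several ideas in our proofs have known antecedents.

- Random spherical codes are classical [16]. Identity (2.5) is the one used for randomized block-coordinate fixed-point iterations [6].
- The cost of a schedule has the form familiar from sequential rate-distortion theory [18].
- Lemma 3.3 combines the idea of density restoration [9] with an online-to-batch argument [14].
- Lemma 3.4 is a conditional form of asymptotic freeness [20]. It is proved by revealing one vector at a time, as in pointer chasing [15].
- The removal of side information in Section 3.4 follows the multi-instance technique; see [10].

Section 2 analyzes Method 1.1, and Section 3 proves the matching lower bound. Section 4 gives consequences and numerical values. Section 5 concludes.

## 2. Convergence Analysis of the Quantized HSS Iteration Method

A *schedule* is a finite sequence $(\mu_t,\nu_t)\in[0,1)^2$, $t=1,\dots,m$. Its *cost* is

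$$\frac12\sum_{t=1}^m\log_2\frac1{(1-\mu_t)(1-\nu_t)} .$$

It generates numbers $p_t,q_t$ by $p_0=q_0=1$ and

$$p_t=(1-\mu_t)p_{t-1}+\mu_tr^2q_{t-1},\qquad q_t=(1-\nu_t)q_{t-1}+\nu_tp_{t-1}.\tag{2.1}$$

The schedule has $k$ sweeps if $m=2k-1$, $\nu_t=0$ for odd $t$, and $\mu_t=0$ for even $t$. Let $D_k(R)$ be the infimum of $p_m$ over $k$-sweep schedules of cost at most $R$. Let $D_\infty(R)$ be the infimum over all schedules of cost at most $R$.

**Lemma 2.1.** *For $0<r<1$ and $R\ge0$,*

$$D_\infty(R)=\begin{cases}r^2+(1-r^2)4^{-R},&2^R\le1+1/r,\\[1ex] \dfrac{2r^2}{1+r}\Big(\dfrac{1+1/r}{2^R}\Big)^{1-r},&2^R\ge1+1/r.\end{cases}\tag{2.2}$$

*Proof.* Put $\chi=(1+r)/(1-r)$, $E_t=p_t-r^2q_t$ and $E'_t=q_t-p_t$. Consider one step. Write $E,E',q$ for the values before it and $\mu,\nu$ for its parameters. Then

$$E_t=(1-\mu)E+r^2\nu E',\qquad E_t'=(1-\nu)E'+\mu E,\qquad q_t=q-\nu E' .$$

Also $E+E'=(1-r^2)q$. By induction, $E_t>0$, $E'_t\ge0$ and $0<q_t\le1$. We claim that

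$$E_t\,q_t^{\chi}\ge(1-\mu)(1-\nu)\,E\,q^{\chi}.\tag{2.3}$$

Since $E_t\ge(1-\mu)(E+r^2\nu E')$, it suffices to show that

$$\phi(\nu)=\ln(E+r^2\nu E')+\chi\ln(q-\nu E')-\ln(1-\nu)$$

is nondecreasing. This is clear if $E'=0$. Otherwise the Cauchy–Schwarz inequality gives

$$\frac{r^2}{E+r^2\nu E'}+\frac1{(1-\nu)E'}\ge\frac{(1+r)^2}{(1-r^2)(q-\nu E')}=\frac{\chi}{q-\nu E'},$$

which says that $\phi'(\nu)\ge0$.

Multiplying the inequalities (2.3), we obtain

$$p_m\ge r^2q_m+(1-r^2)\,4^{-R}q_m^{-\chi}.$$

The minimum of the right side over $0<q_m\le1$ is (2.2). It is attained at $q_m=\min\{1,((1+1/r)2^{-R})^{1-r}\}$.

If $2^R\le1+1/r$, the single step $(1-4^{-R},0)$ attains (2.2). Otherwise put $R'=R-\log_2(1+1/r)$ and use three stages.

1. Take the step $(1/(1+r),0)$, which leads to $(p,q)=(r,1)$.
2. Take $N$ steps with $\mu=\nu=1-2^{-R'/N}$. Each multiplies both $p$ and $q$ by $1-(1-r)\mu$.
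3. Take the step $(1/(1+r),0)$ again, which leads to $p=2r^2q/(1+r)$.

The total cost is $R$. As $N\to\infty$, the final $q$ tends to $2^{-(1-r)R'}$, which gives (2.2). □

**Theorem 2.1.** *Fix $\kappa>1$, $R>0$, $k\in\{1,2,\dots,\infty\}$ and $\varepsilon>0$ with $\varepsilon^2>D_k(R)$. There is a schedule for which Method 1.1 has at most $k$ sweeps and sends at most $Rn$ bits for all large $n$. Its output is $\varepsilon$-accurate with probability tending to one, uniformly on $\mathcal C_n(\kappa)$.*

*Proof.* Choose a schedule with $p_m<\varepsilon^2$, with $k$ sweeps if $k$ is finite. After decreasing its entries slightly, we may assume that its cost is less than $R$.

By (1.4), the ratio $\|y^*\|/\|b\|$ lies between two positive constants. All vectors in the $m$ steps have norm $O(\|b\|)$, so each $\lambda$ takes $O(\log n)$ bits. Hence at most $Rn$ bits are sent for large $n$.

For $0<\xi<1$, the spherical cap of cosine $\xi$ has measure $(1-\xi^2)^{n/2+o(n)}$. The cosine between $v$ and the chosen codeword therefore tends to $\sqrt\mu$ in probability. The component of the codeword orthogonal to $v$ is isotropic. So, for $u$ and $v$ of norm $O(\|b\|)$ that are fixed before the codebook is drawn,

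$$\langle u,[v]_\mu\rangle=\mu\langle u,v\rangle+o(\|b\|^2),\qquad \|[v]_\mu\|^2=\mu\|v\|^2+o(\|b\|^2)\tag{2.4}$$

in probability, uniformly in $u$ and $v$. It follows that

$$\|u-[v]_\mu\|^2=(1-\mu)\|u\|^2+\mu\|u-v\|^2+o(\|b\|^2).\tag{2.5}$$

Take $u=y^*-y_{t-1}$, and let $v$ be the residual in the first line of (1.5). Then $u-v=C_1(z^*-z_{t-1})$. For the second line take $u=z^*-z_{t-1}$, so that $u-v=C_2(y^*-y_{t-1})$. Induction on $t$ now gives

$$\|y^*-y_t\|^2\le(p_t+o(1))\|y^*\|^2,\qquad\|z^*-z_t\|^2\le(q_t+o(1))\|y^*\|^2 .$$

For $t=m$, the first inequality implies (1.3). □

Two remarks are in order. First, (2.1) gives $D_k(R)\ge r^{2k}$, and $D_k(R)\to r^{2k}$ as $R\to\infty$. This limit is the usual HSS bound. Second, a message with parameter $\mu$ has relative error about $\sqrt{1-\mu}$. The middle stage of the schedule in Lemma 2.1 therefore uses tolerances close to one.

## 3. General Splitting Methods and Their Lower Bound

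**Theorem 3.1.** *Fix $\kappa>1$, $R>0$, $k\in\{1,2,\dots,\infty\}$ and $\varepsilon>0$ with $\varepsilon^2<D_k(R)$. There are $\gamma>0$ and probability distributions on the classes $\mathcal C_n(\kappa)$ with the following property. Take any sequence of splitting methods that have at most $k$ sweeps, send at most $Rn$ bits, and have $o(n^2)$ bits of side information. For all large $n$, the output is $\varepsilon$-accurate with probability at most $e^{-\gamma n}$.*

We shall show that the vectors which can be guessed from the messages form a subspace. The Galerkin approximations in this subspace do no better than (2.1) for some schedule. A determinant inequality then shows that the bits sent must pay for that schedule.

### 3.1. The hard problems

Let $n$ be even. Let $J_1$ and $J_2$ be obtained from

$$\begin{pmatrix}I&0\\0&-I\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&I\\-I&0\end{pmatrix},$$

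respectively, by conjugation with independent Haar orthogonal matrices. The blocks have order $n/2$. We call the resulting laws the *invariant laws*. Let $g$ be independent of both matrices and uniform on $\{\pm n^{-1/2}\}^n$. Define

$$H=(I-rJ_1)(I+rJ_1)^{-1},\qquad S=-J_2,\qquad b=\tfrac12(I+H)J_1g .\tag{3.1}$$

For large $n$ this problem belongs to $\mathcal C_n(\kappa)$. The system (1.4) becomes

$$y^*=J_1(rz^*+g),\qquad z^*=J_2y^*,\tag{3.2}$$

and $1/2\le\|y^*\|=\|z^*\|\le1/(1-r)$. We reveal $g$ to both processors for free, which can only help them.

The arguments of this section apply to (3.2) for any $0<r<1$. They also apply if $J_2$ has the same invariant law as $J_1$. We use this in Section 4.2.

**Proposition 3.1.** *Let $\varepsilon^2<D_k(R)$. There is $\gamma>0$ such that the following holds for even $n\ge1/\gamma$. Suppose that $J_1,J_2,g$ are independent, that $g$ is uniform, and that each $J_i$ has density at most $e^{\gamma n^2}$ with respect to its invariant law. Then a deterministic method without side information, with at most $k$ sweeps and at most $(R+\gamma)n$ bits, is $\varepsilon$-accurate with probability at most $e^{-\gamma n}$.*

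Suppose that this is false. Then along some sequence $n\to\infty$ there are laws $\mathbb P$ with densities $2^{o(n^2)}$, and methods with at most $Rn+o(n)$ bits, that succeed with probability at least $2^{-o(n)}$.

Condition $\mathbb P$ on success, and then on the most likely values $n_1,n_2$ of the numbers of bits sent by the two processors. The resulting law $\mathbb Q$ satisfies

$$\mathbb Q\le2^{o(n)}\,\mathbb P .$$

Fix a free ultrafilter on the sequence. In Sections 3.2 and 3.3, all limits are taken along it. Put $R_i=\lim n_i/n$, so that $R_1+R_2\le R$. For random quantities, $o(1)$ means convergence to zero in $\mathbb Q$-probability.

### 3.2. The vectors known to each processor

Write $X_1=J_1$ and $X_2=(J_2,g)$. All random vectors below are functions of $(X_1,X_2)$.

Form the ultraproduct of the Hilbert spaces $L^2(\mathbb Q;\mathbb R^n)$; see [11]. Let $\mathcal H$ be the closure in it of the uniformly bounded sequences. An element of $\mathcal H$ is thus represented by a sequence $v=(v_n)$ of random vectors, and the inner product is $\lim\mathbb E_{\mathbb Q}\langle v_n,w_n\rangle$. The truncations $v\,1_{\{\|v\|\le M\}}$ converge to $v$ as $M\to\infty$. The matrices $J_1,J_2$ act on $\mathcal H$ as isometries.

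The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ keep their Euclidean meaning. We write $u\perp w$ if $\langle u,w\rangle=o(1)$. This relation is preserved under limits in $\mathcal H$.

A *record* is a function $F$ of $(X_1,X_2)$, with $2^{o(n^2)}$ values, for which there is a law $\mathbb P_F$ of triples $(X_1,X_2,F)$ such that:

- under $\mathbb P_F$, the pair $(X_1,X_2)$ has law $\mathbb P$, and $X_1,X_2$ are conditionally independent given $F$;
- the $\mathbb Q$-law of the triple is at most $2^{o(n)}\mathbb P_F$.

The constant function, denoted by $\emptyset$, is a record. So is $g$ together with an initial segment of the messages. Indeed, fixing their values imposes separate conditions on $X_1$ and on $X_2$.

A tuple of elements of $\mathcal H$ is *listed by $Z$ at rate $\rho$* if some representative lies, $\mathbb Q$-almost surely, in a set $\mathcal L(Z)$. This set must have at most $2^{\rho n+o(n)}$ elements and depend measurably on $Z$ alone. For a record $F$, let

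$$\mathcal K^0_F,\qquad\mathcal K^1_F,\qquad\mathcal K^2_F$$

be the sets of vectors listed at rate zero by $F$, by $(X_1,F)$ and by $(X_2,F)$, respectively. Throughout, $\{i,j\}=\{1,2\}$. We write $\Pi_T$ for the orthogonal projector onto a subspace $T$ of $\mathbb R^n$.

**Lemma 3.1.** *Let $F$ be a record.*

1. *The three sets are closed subspaces, $\mathcal K^0_F\subset\mathcal K^i_F$, and $J_i\mathcal K^i_F=\mathcal K^i_F$.*
2. *A vector $u$ is orthogonal in $\mathcal H$ to one of these subspaces if and only if $u\perp w$ for every $w$ in it.*
3. *If $T$ is a subspace of dimension $o(n)$ determined by $(X_i,F)$, then $\Pi_Tv\in\mathcal K^i_F$ for every $v\in\mathcal H$.*
4. *Each $v\in\mathcal K^i_F$ has a representative for which $F'=(F,v)$ is a record. Moreover, $v\in\mathcal K^0_{F'}$, $\mathcal K^i_{F'}=\mathcal K^i_F$ and $\mathcal K^j_{F'}\supset\mathcal K^j_F$.*

*Proof.* (1) Lists can be added, scaled, and multiplied by a matrix determined by their argument. For closedness, let $v^{(h)}$ be listed at rate zero and lie within $1/h$ of $v$. At order $n$ use $v_n^{(h)}$, for the largest $h\le n$ such that its list has at most $2^{n/h}$ elements and its $L^2$ distance from $v_n$ is at most $2/h$. This index tends to infinity. We obtain a representative of $v$ listed at rate zero.

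(2) Multiplying $w$ by the sign of $\langle u,w\rangle$ at most doubles its list. Hence orthogonality to the subspace gives $\mathbb E_{\mathbb Q}|\langle u,w\rangle|\to0$. The converse follows by truncation.

(3) Choose $M\to\infty$ with $(\dim T)\log M=o(n)$. Use as the list a $1/M$-net of the ball of radius $M$ in $T$.

(4) Round $v$ and its list to a fixed $1/n$-net of the ball of radius $n$, sending longer vectors to zero. The net has $2^{O(n\log n)}$ points. Define $\mathbb P_{F'}$ from $\mathbb P_F$ by drawing $v$ uniformly from $\mathcal L(X_i,F)$. This preserves conditional independence, and multiplies the density bound by at most $2^{o(n)}$. Finally, the union over $v\in\mathcal L(X_i,F)$ of rate-zero lists based on $(X_i,F,v)$ is a rate-zero list based on $(X_i,F)$. The other assertions are immediate. □

**Lemma 3.2.** *If $v\in\mathcal K^i_F$ and $v\perp\mathcal K^0_F$, then $v\perp\mathcal K^j_F$.*

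*Proof.* Let $w\in\mathcal K^j_F$. Let $\mathcal L_i(X_i,F)$ and $\mathcal L_j(X_j,F)$ be lists for $v$ and $w$. By truncation, we may assume that the entries of $\mathcal L_j$ are uniformly bounded.

For each value $\varphi$ of $F$, draw $N$ independent copies of $X_j$ from $\mathbb P_F(\cdot\mid F=\varphi)$. Let $\mathcal L(\varphi)$ be the union of their lists. Given $(X_i,F)$, the true $X_j$ and these copies are exchangeable under $\mathbb P_F$. So, for each $v'\in\mathcal L_i(X_i,F)$, the event

$$\max_{w'\in\mathcal L_j(X_j,F)}|\langle v',w'\rangle|>\max_{w'\in\mathcal L(F)}|\langle v',w'\rangle|$$

has probability at most $1/(N+1)$.

Choose $N=2^{o(n)}$ large enough to absorb both the union bound over $v'$ and the density of $\mathbb Q$. By averaging, fix the copies so that the union of these events has $\mathbb Q$-probability tending to zero.

Let $w'\in\mathcal L(F)$ maximize $|\langle v,w'\rangle|$. Then $w'\in\mathcal K^0_F$, and $|\langle v,w\rangle|\le|\langle v,w'\rangle|+o(1)=o(1)$. □

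The next lemma converts bits into geometry. Let $\Gamma$ denote the Gram determinant.

**Lemma 3.3.** *Let $u_1,\dots,u_l,w_1,\dots,w_{l'}\in\mathcal H$ be jointly listed by $(X_j,F)$ at rate $\rho$. Suppose that every $u_a\perp\mathcal K^i_F$.*

*(a) With an absolute constant $C_0$,*

$$|\langle w_1,J_iu_1\rangle|\le C_0\sqrt\rho\,\|w_1\|\,\|u_1\|+o(1).$$

*(b) If the $l+l'$ vectors are pairwise orthogonal in the sense of $\perp$, then*

$$\Gamma(J_iu_1,\dots,J_iu_l,w_1,\dots,w_{l'})\ge4^{-\rho}\prod_a\|u_a\|^2\prod_a\|w_a\|^2-o(1).$$

*Proof.* Write $J=J_i$ and fix $\sigma>\rho$. In case (a), take $l=l'=1$. Orthonormalize the two families in each list entry separately, completing them by a fixed rule if they are dependent. This gives a list of *probes* $(U,W)$, where $U$ and $W$ have orthonormal columns.

*Step 1: two tests.* Let $T$ be a $J$-invariant subspace, and put $T'=T+\operatorname{span}U$. Say that the probe *fails for $T$* if, in the respective cases,

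$$\text{(a)}\quad|W^{\top}J(I-\Pi_T)U|>C_0\sqrt\sigma,$$

$$\text{(b)}\quad\det(I-K^{\top}K)<4^{-\sigma},\qquad K=W^{\top}(I-\Pi_{T'})JU .$$

Suppose that $J$ has its invariant law, and that $T=T_0+JT_0$ for a fixed $T_0$ of dimension $o(n)$. This subspace is invariant because $J^2=\pm I$. We claim that, given the restriction of $J$ to $T_0$, a fixed probe fails with probability at most $2^{-\sigma n+o(n)}$. We use the fact that the conditional law of $J$ is invariant under conjugation by orthogonal matrices that fix $T$ pointwise.

In case (a), we may assume $(I-\Pi_T)U\ne0$. Let $u$ be this vector normalized. The component of $Ju$ orthogonal to $u$ is isotropic in $T'^{\perp}$ and has norm at most one. The number $\langle u,Ju\rangle$ vanishes if $J$ is skew. If $J$ is symmetric, it has the law of $\langle\xi,J\xi\rangle$ for a uniform unit vector $\xi\in T^\perp$. This function of $\xi$ is 2-Lipschitz, and its mean is $o(1)$ because $\operatorname{tr}J=0$.

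On the unit sphere of $\mathbb R^d$, a 1-Lipschitz function deviates from its mean by more than $\delta$ with probability at most $2e^{-c_0d\delta^2}$, where $c_0>0$ is absolute [12]. This proves the claim in case (a), for a suitable $C_0$.

In case (b), $(I-\Pi_{T'})JU$ has the law of a uniformly random orthonormal $l$-frame in $T'^\perp$, multiplied on the right by a contraction. Likewise, $(I-\Pi_{T'})W$ is a fixed orthonormal frame in $T'^\perp$ times a contraction. So the singular values of $K$ are bounded by those of an $l'\times l$ corner $K_0$ of a Haar orthogonal matrix of order $n'=\dim T'^\perp=n-o(n)$.

On the set $\|K_0\|<1$, the density of such a corner is proportional to

$$\det(I-K_0^{\top}K_0)^{(n'-l-l'-1)/2};$$

see [8, Chapter 7]. The normalizing constant is at most $n^{O(1)}$, since the displayed function is bounded below on the ball of radius $1/n$. The claim follows.

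*Step 2: a subspace for which no listed probe fails.* Choose $h\to\infty$ with $h=o(n)$, such that the number of values of $F$ and the density of $J$ under $\mathbb P$ are both $2^{o(hn)}$. Let $N=2^{o(n)}$.

For each value $\varphi$ of $F$, draw $N$ independent copies of $X_j$ from $\mathbb P_F(\cdot\mid F=\varphi)$. Go through their lists in order, starting with $T=\{0\}$. If the current list contains a probe that fails for the current $T$, count a *mistake*. Then replace $T$ by $T+\operatorname{span}(U,JU)$, using the first such probe. Stop updating after $h$ mistakes.

Consider a fixed sequence of $h$ probes. Each failure is determined by the action of $J$ on the matrices $U$ used up to and including that probe. By Step 1, all $h$ probes fail in turn with probability at most $2^{-h(\sigma n-o(n))}$ under the invariant law. For each $\varphi$ there are at most $2^{h(\rho n+o(n))}$ such sequences. Hence, under $\mathbb P$, the probability that some $\varphi$ produces $h$ mistakes is at most $2^{-(\sigma-\rho)hn/2}$.

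Let $\tau$ be uniform on $\{1,\dots,N\}$. Let $T$ be the subspace reached just before copy $\tau$, in the run with $\varphi=F$. Given $(X_i,F)$, $\tau$ and the earlier copies, the true $X_j$ has the same law under $\mathbb P_F$ as copy $\tau$. Therefore the true list contains a probe that fails for $T$ with probability at most

$$h/N+2^{-(\sigma-\rho)hn/2}.$$

Choose $N$ so large that this tends to zero even after multiplication by the density bound for $\mathbb Q$. Fix the copies and $\tau$ by averaging. Now $T$ is a function of $(X_i,F)$, it is $J$-invariant, and $\dim T\le2lh=o(n)$. With $\mathbb Q$-probability tending to one, the actual probe does not fail for $T$.

*Step 3: conclusion.* By Lemma 3.1(3), $\Pi_Tu_a\in\mathcal K^i_F$. Hence $\|\Pi_Tu_a\|^2=\langle u_a,\Pi_Tu_a\rangle=o(1)$.

All norms are bounded in probability, and both asserted inequalities hold up to a small error when one of the vectors is short. It therefore suffices to argue on the event that all norms lie in a fixed interval $[\delta,1/\delta]$. On this event, the columns of $U$ and $W$ differ by $o(1)$ from the normalized vectors $u_a$ and $w_a$. Also $\Pi_TU=o(1)$.

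In case (a), this gives $|W^\top JU|\le C_0\sqrt\sigma+o(1)$.

In case (b), we have $\Pi_{T'}=\Pi_T+UU^\top+o(1)$, $\Pi_TJ=J\Pi_T$ and $W^\top U=o(1)$. Thus $K=W^\top JU+o(1)$, and

$$\Gamma(JU,W)=\det(I-K^\top K)+o(1)\ge4^{-\sigma}-o(1).$$

Letting $\sigma\downarrow\rho$ proves both statements. □

**Lemma 3.4.** *If $v\in\mathcal K^i_F$ and $v\perp\mathcal K^0_F$, then each of the vectors*

$$J_jv,\quad J_iJ_jv,\quad J_jJ_iJ_jv,\quad\dots$$

*is orthogonal to $\mathcal K^1_F+\mathcal K^2_F$.*

*Proof.* By Lemma 3.2, $v\perp\mathcal K^j_F$. Since this subspace is $J_j$-invariant, $J_jv\perp\mathcal K^j_F$.

For $w\in\mathcal K^i_F$, the pair $(v,w)$ is listed by $(X_i,F)$ at rate zero. Lemma 3.3(a), with $i$ and $j$ exchanged, gives $J_jv\perp w$. This proves the assertion for $J_jv$.

Let $F'=(F,v)$ be as in Lemma 3.1(4). Then $J_jv\in\mathcal K^j_{F'}$. Moreover $J_jv\perp\mathcal K^0_{F'}$, because $\mathcal K^0_{F'}\subset\mathcal K^i_F$. The same argument thus applies to $J_jv$ and $F'$, with the indices exchanged. The spaces only grow when we pass from $F$ to $F'$, so induction completes the proof. □

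### 3.3. Galerkin approximations and the proof of Proposition 3.1

Let $F$ be a record that includes $g$, and let $\Pi$ be the projector of $\mathcal H$ onto $\mathcal K^0_F$. Since $r<1$, the equations

$$y=\Pi J_1(rz+g),\qquad z=\Pi J_2y\tag{3.3}$$

have a unique solution. Define its residuals and errors by

$$e=J_1(rz+g)-y,\qquad f=J_2y-z,\qquad\tilde y=y^*-y,\qquad\tilde z=z^*-z .$$

**Lemma 3.5.** *We have $e,f\perp\mathcal K^0_F$, $\ \tilde y\perp\mathcal K^2_F$, $\ \tilde z\perp\mathcal K^1_F$ and $\tilde y\perp\tilde z$. Moreover,*

$$\|e\|^2=\|\tilde y\|^2-r^2\|\tilde z\|^2+o(1),\qquad\|f\|^2=\|\tilde z\|^2-\|\tilde y\|^2+o(1).\tag{3.4}$$

*Proof.* By (3.3), the vectors $e\in\mathcal K^1_F$ and $f\in\mathcal K^2_F$ are orthogonal to $\mathcal K^0_F$. By (3.2),

$$\tilde y=e+rJ_1\tilde z,\qquad\tilde z=f+J_2\tilde y,\qquad\tilde y=\sum_{h\ge0}(rJ_1J_2)^h(e+rJ_1f).\tag{3.5}$$

Lemma 3.4 shows that $\tilde y-e$ and $\tilde z-f=J_2\tilde y$ are orthogonal to $\mathcal K^1_F+\mathcal K^2_F$. This gives (3.4). Together with Lemma 3.2, it also gives $\tilde y\perp\mathcal K^2_F$ and $\tilde z\perp\mathcal K^1_F$.

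Finally, $\langle\tilde y,\tilde z\rangle=\langle\tilde y,J_2\tilde y\rangle+o(1)$. The last inner product vanishes if $J_2$ is skew. If $J_2$ is symmetric, insert the series in (3.5). Every term is a multiple of $\langle v,Mv'\rangle$, where $v,v'\in\{e,f\}$ and $M$ is a nonempty alternating product of $J_1$ and $J_2$. The rightmost factor of $M$ is $J_2$ if $v'=e$, and $J_1$ if $v'=f$. Each term is $o(1)$ by Lemma 3.4. □

*Proof of Proposition 3.1.* Cut the exchange into $m$ stages, with $m$ independent of $n$. If $k<\infty$, the stages are the $2k-1$ messages. If $k=\infty$, fix $\eta>0$ and use consecutive blocks of $\lceil\eta n\rceil$ bits.

Let $F_t$ consist of $g$ and the first $t$ stages. We attach the subscript $t$ to the spaces and vectors associated with $F_t$. The spaces increase with $t$.

*Step 1: the initial state.* Under $\mathbb P$, the vector $g$ is independent of $X_1$. For each fixed unit vector $w$, it satisfies $\mathbb P(|\langle g,w\rangle|>\delta)\le2e^{-n\delta^2/2}$. A union bound over a list gives $g\perp\mathcal K^1_\emptyset$.

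Lemma 3.3(a), at rate zero, then gives $J_1g\perp\mathcal K^2_\emptyset$. Since $\mathcal K^0_0\subset\mathcal K^2_\emptyset$, the solution of (3.3) at $t=0$ is $y_0=z_0=0$.

*Step 2: the increments.* Put $\Delta y_t=y_t-y_{t-1}=\tilde y_{t-1}-\tilde y_t$, and define $\Delta z_t$ in the same way. Both lie in $\mathcal K^0_t$. By Lemma 3.5,

$$\Delta y_t\perp\mathcal K^2_{t-1},\qquad\Delta z_t\perp\mathcal K^1_{t-1}.\tag{3.6}$$

In particular, both are orthogonal to $g$ and to all earlier increments. Also $\tilde y_t,\tilde z_t\perp\mathcal K^0_t$, so

$$\langle\Delta y_t,\Delta z_t\rangle=\langle\tilde y_{t-1},\tilde z_{t-1}\rangle-\langle\tilde y_t,\tilde z_t\rangle+o(1)=o(1).$$

Thus $g$ and all the increments are pairwise orthogonal. Next we show that

$$|\langle\Delta y_t,J_1\Delta z_t\rangle|,\ \ |\langle\Delta z_t,J_2\Delta y_t\rangle|\ \le\ \theta\,\|\Delta y_t\|\,\|\Delta z_t\|+o(1),\tag{3.7}$$

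where $\theta=C_0\sqrt\eta$ if $k=\infty$, and $\theta=0$ if $k<\infty$.

If $k=\infty$, the pair of increments is listed by $F_{t-1}$ at rate $\eta$. So (3.7) follows from (3.6) and Lemma 3.3(a).

If $k<\infty$ and $t$ is odd, then $F_t$ is determined by $(X_1,F_{t-1})$. Hence $\mathcal K^0_t\subset\mathcal K^1_{t-1}$, and (3.6) forces $\Delta z_t=0$. For even $t$ we find $\Delta y_t=0$ in the same way.

*Step 3: the bits pay for a schedule.* Given $X_2$, at most $2^{n_1}$ complete exchanges are possible in which processor 1 sends exactly $n_1$ bits. So $g$ and all the increments are jointly listed by $X_2$ at rate $R_1$. Therefore Lemma 3.3(b) applies with

$$i=1,\quad F=\emptyset,\quad\rho=R_1,\quad u=(g,\Delta z_1,\dots,\Delta z_m),\quad w=(\Delta y_1,\dots,\Delta y_m).$$

In the same way, it applies with

$$i=2,\quad F=F_0,\quad\rho=R_2,\quad u=(\Delta y_1,\dots,\Delta y_m),\quad w=(\Delta z_1,\dots,\Delta z_m).$$

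It also applies to all subfamilies of these families.

Let $x$ be the output, and put $y^{\rm out}=(I+S)x$. Under $\mathbb Q$ this vector is bounded, and it belongs to $\mathcal K^2_m$. Since $\tilde y_m\perp y_m-y^{\rm out}$,

$$\|\tilde y_m\|^2\le\|y^*-y^{\rm out}\|^2+o(1)\le\varepsilon^2\|y^*\|^2+o(1).\tag{3.8}$$

Only finitely many vectors are involved in these relations. Their Gram matrix is bounded in probability, so it has a limit law. Under this law, all the relations hold almost surely with no $o(1)$ terms. Fix one Gram matrix for which they hold, and argue from now on with ordinary vectors.

Let $\mu_t$ be the squared cosine of the angle between $\Delta y_t$ and $e_{t-1}$. Let $\nu_t$ be that between $\Delta z_t$ and $f_{t-1}$. Take the value zero if one of the two vectors vanishes. We have $e_0=J_1g$, $f_0=0$ and

$$e_t=e_{t-1}+rJ_1\Delta z_t-\Delta y_t,\qquad f_t=f_{t-1}+J_2\Delta y_t-\Delta z_t .\tag{3.9}$$

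Order the vectors of the first determinant as

$$J_1g,\ \Delta y_1,\ J_1\Delta z_1,\ \Delta y_2,\ J_1\Delta z_2,\ \dots,$$

and discard those that are zero. A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. By (3.9), $e_{t-1}$ lies in the span of the predecessors of $\Delta y_t$. The factor of $\Delta y_t$ is therefore at most $(1-\mu_t)\|\Delta y_t\|^2$. Every other factor is at most the squared norm of its vector.

The second determinant is treated in the same way, with $\Delta z_t$ placed before $J_2\Delta y_t$. Lemma 3.3(b) now yields

$$\prod_t(1-\mu_t)\ge4^{-R_1},\qquad\prod_t(1-\nu_t)\ge4^{-R_2}.$$

Thus $(\mu_t,\nu_t)$ is a schedule of cost at most $R$. If $k<\infty$, it has $k$ sweeps by Step 2.

*Step 4: the errors follow the schedule.* Take the inner product of the first equation in (3.9) with $\Delta y_t$. Since $e_t\perp\Delta y_t$, (3.7) gives

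$$\|\Delta y_t\|^2\le\sqrt{\mu_t}\,\|e_{t-1}\|\,\|\Delta y_t\|+\theta\,\|\Delta y_t\|\,\|\Delta z_t\| .$$

By the arithmetic–geometric mean inequality,

$$\|\Delta y_t\|^2\le\mu_t\|e_{t-1}\|^2+\theta\big(\|\Delta y_t\|^2+\|\Delta z_t\|^2\big).$$

The second equation in (3.9) gives the same bound for $\|\Delta z_t\|^2$, with $\nu_t\|f_{t-1}\|^2$ as the first term.

Put

$$\bar p_t=\frac{\|\tilde y_t\|^2}{\|y^*\|^2},\qquad\bar q_t=\frac{\|\tilde z_t\|^2}{\|y^*\|^2},\qquad\delta_t=\frac{\|\Delta y_t\|^2+\|\Delta z_t\|^2}{\|y^*\|^2}.$$

Then $\bar p_0=\bar q_0=1$. By orthogonality, $\|\Delta y_t\|^2=\|\tilde y_{t-1}\|^2-\|\tilde y_t\|^2$, and likewise for $z$. In particular, $\sum_t\delta_t\le2$. Using (3.4), we obtain

$$\begin{aligned}\bar p_t&\ge(1-\mu_t)\bar p_{t-1}+\mu_tr^2\bar q_{t-1}-\theta\delta_t,\\ \bar q_t&\ge(1-\nu_t)\bar q_{t-1}+\nu_t\bar p_{t-1}-\theta\delta_t .\end{aligned}$$

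The matrix of the recursion (2.1) is nonnegative, with row sums at most one. Hence $\bar p_m\ge p_m-2\theta$. Together with (3.8), this gives

$$\varepsilon^2\ge D_k(R)-2\theta .$$

Since $\theta$ is zero or can be made arbitrarily small, this contradicts $\varepsilon^2<D_k(R)$. □

### 3.4. Side information and the proof of Theorem 3.1

First let $n$ be even, and use (3.1) with the invariant laws. Fix the shared random numbers; the bounds below are uniform in them. Each value $\zeta$ of the $s$-bit side information then defines a deterministic method.

Choose $\varepsilon'>\varepsilon$ with $\varepsilon'^2<D_k(R)$. Let $\gamma$ be given by Proposition 3.1 for $\varepsilon'$.

Append to each method a check that accepts every $\varepsilon$-accurate output and accepts only $\varepsilon'$-accurate outputs. Such a check needs $O(n)$ bits. Indeed, the map $y\mapsto J_1(rJ_2y+g)$ is a contraction. A bounded number of its steps, with vectors rounded to nets of $2^{O(n)}$ points, gives $y^*$ to any fixed accuracy. Processor 2 then announces the verdict. The history of one run, including $g$ and the check, has at most $Cn$ bits for a constant $C$.

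Let $\pi_\zeta(J_1,J_2)$ be the probability of acceptance over $g$. Choose an integer $G=o(n)$ with $G\to\infty$ and $s=o(Gn)$. Run method $\zeta$ on $G$ independent choices of $g$, with the same matrices.

Given the history of the earlier runs, $J_1$ and $J_2$ are independent. Their densities are at most the reciprocal of the probability of that history. Histories of probability less than $e^{-\gamma n^2}$ have total probability at most $2^{CGn}e^{-\gamma n^2}$. After any other history, Proposition 3.1 bounds the probability of the next acceptance by $e^{-\gamma n}$. So, for large $n$,

$$\mathbb E\,\pi_\zeta^G\le e^{-\gamma nG}+G\,2^{CGn}e^{-\gamma n^2}\le2e^{-\gamma nG}.$$

Whatever function of the matrices selects $\zeta$, the success probability is at most

$$\mathbb E\max_\zeta\pi_\zeta\le\Big(\sum_\zeta\mathbb E\,\pi_\zeta^G\Big)^{1/G}\le2^{(s+1)/G}e^{-\gamma n}\le e^{-\gamma n/2}.$$

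For odd $n$, extend the problem of order $n-1$ by the scalar equation with $H=1$ and $S=b=0$. The argument still applies, because $Rn\le(R+\gamma)(n-1)$ for large $n$. Decreasing $\gamma$ completes the proof of Theorem 3.1. □

## 4. Consequences and Numerical Values

### 4.1. The bit cost and the GPHSS iteration method

Let $B_n(\kappa,\varepsilon)$ be the least number of bits with which some splitting method is $\varepsilon$-accurate, with probability at least $1/2$, on every problem in $\mathcal C_n(\kappa)$.

**Corollary 4.1.** *Fix $\kappa>1$ and $0<\varepsilon<1$. As $n\to\infty$, the ratio $B_n(\kappa,\varepsilon)/n$ tends to (1.6) if $\varepsilon\le\varepsilon_0$, and to*

$$\frac12\log_2\frac{1-r^2}{\varepsilon^2-r^2}$$

*if $\varepsilon\ge\varepsilon_0$. The limit is unchanged if $o(n^2)$ bits of side information are allowed. With $Cn^2$ bits of side information, for a suitable $C=C(\kappa,\varepsilon)$, a strictly smaller number of bits per unknown suffices.*

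*Proof.* The function (2.2) is continuous and strictly decreasing. By Theorems 2.1 and 3.1, the limit is the solution $R$ of $D_\infty(R)=\varepsilon^2$. The formulas follow from $2/(1-r)=1+\sqrt\kappa$. In both cases the value exceeds $\log_2(1/\varepsilon)$.

By a volume argument, $O(n^2\log(1/\delta))$ bits describe $C_2$ to within $\delta$ in the spectral norm. Given this description, processor 1 can compute $y^*$ to relative accuracy $O(\delta)$ and send it in quantized form. By (2.5) with $u=v$, the cost per unknown can be brought arbitrarily close to $\log_2(1/\varepsilon)$ by taking $\delta$ small. □

Suppose that $P_1$ and $P_2$ in (1.2) are stored as $o(n^2/\log n)$ numbers of $O(\log n)$ bits each. They may be optimized for the given matrix by an unlimited computation. Even so, for large $n$ there are problems in $\mathcal C_n(\kappa)$ on which they yield no asymptotic saving in bits over Method 1.1, whatever inner tolerances and acceleration are used.

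The same is true when the number of sweeps is limited. For each fixed $k$ and $R$, Theorems 2.1 and 3.1 identify $\sqrt{D_k(R)}$ as the exact threshold for the relative error.

### 4.2. Splittings with two Hermitian parts

Replace $H$ and $S$ by symmetric matrices $H_1$ and $H_2$, both with spectra in $[\kappa^{-1/2},\kappa^{1/2}]$. Use $H_2$ in place of $S$ in (1.3). Solving (1.1) then amounts to minimizing a sum of two strongly convex quadratics held by different processors.

**Theorem 4.1.** *For this class, Theorems 2.1 and 3.1 hold with $r$ replaced by $r^2$ in (2.1), and with $C_1,C_2$ rescaled as in the proof. In particular, for fixed $\kappa$ and all sufficiently small fixed $\varepsilon$, the limit as $n\to\infty$ of the number of bits per unknown is*

$$\frac{(1+\sqrt\kappa)^2}{2\sqrt\kappa}\,\log_2\frac1\varepsilon+c(\kappa),$$

*where $c(\kappa)$ does not depend on $\varepsilon$.*

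*Proof.* Put

$$C_1=r(I-H_1)(I+H_1)^{-1},\qquad C_2=r^{-1}(I-H_2)(I+H_2)^{-1},\qquad c=2(I+H_1)^{-1}b .$$

Then (1.4) holds for $y^*=(I+H_2)x^*$, with $\|C_1\|\le r^2$ and $\|C_2\|\le1$. So the proof of Theorem 2.1 applies.

For the lower bound, give both $J_i$ the symmetric invariant law. Take $H_i=(I-rJ_i)(I+rJ_i)^{-1}$ and $b=\frac12(I+H_1)J_1g$. This yields (3.2) with $r^2$ in place of $r$, so Section 3 applies.

By (2.2), the coefficient of $\log_2(1/\varepsilon)$ is $2/(1-r^2)=(1+\sqrt\kappa)^2/(2\sqrt\kappa)$. □

On this class, the error norm is equivalent to the Euclidean and energy norms, with constants that depend only on $\kappa$. The leading coefficient as $\varepsilon\to0$ is therefore the same in those norms.

### 4.3. Numerical values

Table 4.1 evaluates (1.6) at $\varepsilon=10^{-6}$. For comparison, it lists the number $k=\lceil\ln\varepsilon/\ln r\rceil$ of HSS sweeps. It also lists the $64(2k-1)$ bits per unknown that these sweeps exchange in double precision. The entries are values of formulas, not experimental results.

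Table 4.1: Bits per unknown for $\varepsilon=10^{-6}$.

| $\kappa$ | Optimal limit (1.6) | HSS sweeps | HSS with 64-bit vectors |
|---|---|---|---|
| $10^2$ | 218 | 69 | 8768 |
| $10^4$ | 2012 | 691 | 88384 |
| $10^6$ | 19950 | 6908 | 884160 |

## 5. Conclusion

For fixed $\kappa$ and accuracy, and $n\to\infty$, we have found the exact worst-case number of bits per unknown that must pass between the two halves of a Hermitian and skew-Hermitian splitting. Beyond the accuracy $\varepsilon_0$, each binary digit costs $1+\sqrt\kappa$ bits per unknown. A quantized HSS iteration attains this cost, and preconditioners of $o(n^2)$ bits that are independent of $b$ do not reduce it.

Three questions remain open. The lower bound gives no explicit order $n$ from which the law applies. The hard matrices are dense, so the law does not determine the cost for sparse convection-diffusion systems. Finally, the quantizer searches an exponentially large codebook, and we have not shown that the same constant can be reached with modest local work.

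## References

[1] D. Alistarh and J.H. Korhonen, Towards tight communication lower bounds for distributed optimisation, arXiv:2010.08222.

[2] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, *Advances in Neural Information Processing Systems*, **28** (2015), arXiv:1506.01900.

[3] Z.Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, **24** (2003), 603–626.

[4] Z.Z. Bai, G.H. Golub and M.K. Ng, On inexact Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *Linear Algebra Appl.*, **428** (2008), 413–440.

[5] Z.Z. Bai, G.H. Golub and J.Y. Pan, Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems, *Numer. Math.*, **98** (2004), 1–32.

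[6] P.L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.*, **25** (2015), 1221–1248.

[7] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[8] M.L. Eaton, *Group Invariance Applications in Statistics*, Institute of Mathematical Statistics, Hayward, 1989.

[9] M. Göös, T. Pitassi and T. Watson, Query-to-communication lifting for BPP, *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 2017.

[10] S. Guo, Q. Li, Q. Liu and J. Zhang, Unifying presampling via concentration bounds, *Proc. Theory of Cryptography Conference*, 2021.

[11] S. Heinrich, Ultraproducts in Banach space theory, *J. Reine Angew. Math.*, **313** (1980), 72–104.

[12] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, 2001.

[13] C.-Y. Lin, V. Kostina and B. Hassibi, Differentially quantized gradient methods, *IEEE Trans. Inform. Theory*, **68** (2022), 6078–6097.

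[14] N. Littlestone, From on-line to batch learning, *Proc. 2nd Workshop on Computational Learning Theory*, 1989.

[15] N. Nisan and A. Wigderson, Rounds in communication complexity revisited, *SIAM J. Comput.*, **22** (1993), 211–219.

[16] D.J. Sakrison, A geometric treatment of the source encoding of a Gaussian random variable, *IEEE Trans. Inform. Theory*, **14** (1968), 481–486.

[17] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

[18] S. Tatikonda, A. Sahai and S. Mitter, Stochastic linear control over a communication channel, *IEEE Trans. Automat. Control*, **49** (2004), 1549–1561.

[19] J.N. Tsitsiklis and Z.-Q. Luo, Communication complexity of convex optimization, *J. Complexity*, **3** (1987), 231–243.

[20] D. Voiculescu, Limit laws for random matrices and free products, *Invent. Math.*, **104** (1991), 201–220.

[21] J.F. Yin and Q.Y. Dou, Generalized preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive-definite linear systems, *J. Comput. Math.*, **30** (2012), 404–417.
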